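\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\csl}{c_{\mathrm{slater}}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\one}{\mathbf{1}}

\title{Constrained Reinforcement Learning with General Parameterization:\\ Exploration from Path Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted constrained Markov decision processes (CMDPs) with a general $d$-parameter policy class. Policy gradient guarantees for this problem assume that the class represents the advantage function of each of its members, and that exploration is free because the Fisher matrix is non-degenerate. We remove both assumptions for a learner that can reset to visited states. We require only \emph{path realizability}: the class contains the entropy-regularized \emph{optimal} policies of the Lagrangian along a range of temperatures. Our Primal-Dual Certified Annealing (PD-CA) algorithm attains an $\epsilon$ optimality gap and zero constraint violation with $\tO(\epsilon^{-2})$ samples. No coverage coefficient appears in the bound, which is instead linear in a star number of the policy class. For log-linear policies the algorithm runs in polynomial time, although realizability of the unregularized optimum alone is known to require exponentially many samples. Finally, we prove that the linear dependence on the star number is necessary. There are smooth classes with bounded natural gradients and exponentially small compatible approximation error at every parameter for which every learner needs exponentially many samples.
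\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent improves its behavior by experimenting in an unknown environment. When the behavior must also respect a budget or a safety requirement, the usual model is the constrained Markov decision process (CMDP). State spaces of practical interest are too large to tabulate, so the agent searches within a family of policies $\{\pi_\theta:\theta\in\mathbb R^d\}$. The aim of the theory of \emph{general parameterization} is to say when a near-optimal feasible policy can be learned from a number of samples that depends on this family rather than on the number of states.

Mondal and Aggarwal \cite{mondal2024} obtained the optimal rate $\tO(\epsilon^{-2})$ for this problem. Their guarantee rests on two assumptions that are standard in this literature. The first is \emph{compatible function approximation}: for every $\theta$, the advantage function of $\pi_\theta$ is close to the span of the score $\nabla_\theta\log\pi_\theta$. This is a closure property, and enlarging the class can destroy it. The second is \emph{Fisher non-degeneracy} (FND): the trajectories of every policy in the class are informative about every parameter. FND assumes the exploration problem away. It fails even for tabular softmax policies, and the smallest Fisher eigenvalue is exponentially small as soon as some parameter matters only at the end of a long sequence of correct actions. One would like to assume only that the class contains a good policy, but linear realizability of the optimal action-value function is known to be insufficient \cite{weisz2021exp}. We therefore ask: \textit{``What must a parameterized class satisfy for a CMDP to be learned efficiently when neither closure nor coverage is available?''}

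We show that two properties suffice when the learner can reset to states it has visited. The class should contain the regularized optimal policies along a range of temperatures, and it should have a small star number $\st$, a combinatorial measure from active learning. Our results are as follows.
\begin{itemize}
\item For any such class, the Primal-Dual Certified Annealing (PD-CA) algorithm returns a feasible and $\epsilon$-optimal mixture of two policies in the class. Its sample complexity is linear in $\st$ and scales as $\tO(\epsilon^{-2})$ (Theorem \ref{thm:main}).
\item For log-linear classes, PD-CA runs in polynomial time (Theorem \ref{thm:linear}). The previous guarantee for CMDPs in this access model needs linear action values for \emph{all} policies and uses $\tO(\epsilon^{-3})$ samples \cite{tian2024}.
\item Uniform compatible function approximation implies path realizability (Lemma \ref{lem:compat}), but does not by itself permit efficient learning. Without FND, the dependence on $\st$ cannot be improved, and $\st$ can be exponential in the horizon (Theorem \ref{thm:lower}). In this sense, general parameterization is exponentially harder than log-linear parameterization.
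\end{itemize}

\subsection{Challenges and Key Insights}

An algorithm that generalizes from a few states to all others multiplies its errors by an extrapolation factor, which is $\sqrt d$ for linear classes. Closure assumptions keep this factor from compounding, because each regression target is again realizable. Without them, it may compound at every iteration.

Our first observation is that regularization can take the place of closure. If the logits of a policy are within $\delta$ of those of the regularized optimum, its regularized action values are within $\mathcal O(\delta^2/(1-\gamma))$ of the optimal ones. For small $\delta$, this quadratic gain outweighs the extrapolation factor. We stay in this regime by lowering the temperature in small geometric steps, starting from a temperature at which the optimum is essentially the initial policy. Only the optima along the way have to be realizable.

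This reduces the evaluation of the optimum at one temperature and one state to its evaluation at the preceding temperature and many states. Unrolled naively, the recursion has exponential size. Our second observation is that it can be pruned. We \emph{guess} the optimum at every temperature and verify each guess only on a small subset of the states where it was used. The highest temperature at which verification fails gives a provably correct counterexample, and a halving argument bounds the number of failures.

The difficulty in the lower bound is that compatibility must hold on all of $\mathbb R^d$. From every parameter, the class must be able to promote any one of exponentially many hidden routes while almost preserving what it has stored about the others. We arrange this with a cyclic memory whose oldest entry can be erased at exponentially small cost.

\subsection{Related Works}

\begin{table}[t]
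\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Parameterization & Representation & Coverage & Samples\\ \hline
PD-ANPG \cite{mondal2024} & General & Compatible at all $\theta$ & FND & $\tO(\epsilon^{-2})$\\ \hline
Confident NPG \cite{tian2024} & Linear features & All $Q^\pi$ linear & None & $\tO(\mathrm{poly}(d)\epsilon^{-3})$\\ \hline
\textbf{PD-CA (Theorem \ref{thm:main})} & General & Path realizable & None & $\tO((\st+d)d\delta^{-6}\epsilon^{-2})$\\ \hline
\textbf{PD-CA (Theorem \ref{thm:linear})} & Log-linear & Path realizable & None & $\tO(d^6\epsilon^{-2})$\\ \hline
\textbf{Lower bound (Theorem \ref{thm:lower})} & General & Compatible at all $\theta$ & None & $\Omega(\st)$\\ \hline
Lower bound \cite{vaswani2022} & Tabular & $-$ & $-$ & $\Omega(\epsilon^{-2})$\\ \hline
\end{tabular}
\caption{Sample complexities for discounted CMDPs. Here $\st$ is the star number at resolution $\delta$ (Definition \ref{def:star}). Polynomial factors in the remaining problem parameters are omitted.}
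\label{tab:summary}
\end{table}

\textbf{Constrained RL:} Primal-dual natural policy gradient (NPG) methods with general parameterization are analyzed in \cite{ding2020,bai2023,mondal2024,mondal2026}, building on \cite{agarwal2021}. The preprint \cite{beyond2026} also seeks to go beyond uniform FND, through exploratory compatible regression. The closest guarantee without coverage is \cite{tian2024}, which extends the local planning methods of \cite{yin2022,weisz2022}. Table \ref{tab:summary} gives a comparison.

\textbf{Exploration with function approximation:} Known algorithms explore under linear realizability of all policies \cite{yin2022,weisz2023,mhammedi2024,ke2026}, under Bellman completeness \cite{lbc2026}, or, for nonlinear policies, with a critic class of small eluder dimension that represents the values of the iterates \cite{feng2021}. If only the optimum is realizable, the picture is different. Linear $Q^*$ requires exponentially many samples even with a generative model \cite{weisz2021exp}. Positive results add an action gap \cite{li2021} or coverability \cite{resets2024}. Under linear $V^*$, the planner of \cite{weisz2021tensor} has a cost exponential in the number of actions. Joint linearity of $Q^*$ and $V^*$ is statistically sufficient \cite{du2021} but computationally hard \cite{kane2022}. For linear softmax policies at a single temperature, the running time in \cite{foster2025} depends on the coverage of the reference policy.

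\textbf{Techniques that we borrow:} The local quadratic convergence of regularized policy iteration is established in \cite{cen2022}, and the smoothness of regularized Bellman operators is used for planning in \cite{grill2019}. Decreasing regularization appears in \cite{lilan2024}, and the identification of the NPG flow with the regularization path appears in \cite{muller2024}. The coupling with a policy corrected outside a trusted set follows \cite{yin2022}. Halving combined with small specifying sets goes back to \cite{hegedus1995}. The star number is due to \cite{hanneke2015}, with a real-valued version in \cite{foster2021}. Hiding one action behind a nonlinear unit is a familiar device in bandit lower bounds \cite{dong2021}.

\section{Formulation}

A CMDP is a tuple $(\cS,\cA,r,c,P,\gamma,\rho)$. The state space $\cS$ is countable and the action space $\cA$ is finite. The reward $r$ takes values in $[0,1]$ and the cost $c$ in $[-1,1]$. The transition kernel is $P$, the discount factor is $\gamma\in[0,1)$, and the initial distribution is $\rho$. Write $H=(1-\gamma)^{-1}$. For a bounded function $g$ on $\cS\times\cA$, let
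\[
J_g^\pi=\E_\pi\Big[\sum_{t\ge0}\gamma^tg(s_t,a_t)\,\Big|\,s_0\sim\rho\Big],
\]
and let $Q_g^\pi$, $V_g^\pi$ and $A_g^\pi=Q^\pi_g-V^\pi_g$ be the usual value and advantage functions. We wish to solve
\begin{equation}\label{eq:cmdp}
J^*=\sup\{J_r^\pi: J_c^\pi\ge0\}.
\end{equation}
A \emph{mixture} of policies draws one of them at time zero and follows it thereafter.

The learner has \emph{local access} \cite{yin2022,tian2024}. It may draw a state from $\rho$, or choose a previously observed state $s$ and an action $a$ and receive $r(s,a)$, $c(s,a)$ and $s'\sim P(s,a)$. Each such query is one sample. A state is \emph{reachable} if some policy visits it with positive probability, and $\|\cdot\|_\infty$ is the supremum over reachable states and all actions.

The learner knows a class $\{\pi_\theta\}_{\theta\in\mathbb R^d}$ of stationary policies with positive action probabilities. Its initial member is $\pi_0$, at $\theta=0$. Fix an action $a_\circ$. The \emph{logit} of $\pi_\theta$ is
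\[
f_\theta(s,a)=\log\frac{\pi_\theta(a|s)}{\pi_0(a|s)}-\log\frac{\pi_\theta(a_\circ|s)}{\pi_0(a_\circ|s)}.
\]
Any function $f$ on $\cS\times\cA$ defines a policy $\pi[f](a|s)\propto\pi_0(a|s)e^{f(s,a)}$, and $\pi[f_\theta]=\pi_\theta$.

\begin{assumption}\label{ass:slater}
Some policy $\bar\pi$ satisfies $J_c^{\bar\pi}\ge\csl$ for a known $\csl\in(0,H]$.
\end{assumption}

We set $\lambda_{\max}=2H/\csl$, $\Lambda=[0,\lambda_{\max}]$ and $R=1+\lambda_{\max}$.

\section{Algorithm}

Fix $\lambda\in\Lambda$ and let $g=r+\lambda c$, so that $|g|\le R$. For an inverse temperature $\beta>0$, define
\[
\mathsf V_\beta^\pi(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^t\big(\beta g(s_t,a_t)-\KL(\pi(s_t)\|\pi_0(s_t))\big)\Big|s_0=s\Big],\qquad
\mathsf Q^\pi_\beta=\beta g+\gamma P\mathsf V_\beta^\pi .
\]
The optimal regularized values are the unique bounded solution of the soft Bellman equation \cite{geist2019},
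\begin{equation}\label{eq:soft}
\mathsf Q^*_\beta=\beta g+\gamma P\mathsf V^*_\beta,\qquad \mathsf V^*_\beta(s)=\log\sum_a\pi_0(a|s)e^{\mathsf Q^*_\beta(s,a)} .
\end{equation}
They are attained by $\pi^*_\beta=\pi[f^*_\beta]$, where $f_\beta^*(s,a)=\mathsf Q^*_\beta(s,a)-\mathsf Q^*_\beta(s,a_\circ)$. We call $\beta\mapsto f^*_\beta$ the \emph{regularization path} of $\lambda$. The algorithm follows it along levels $\beta_j=(1+\kappa)^j\beta_0$, $0\le j\le N$. It uses two tolerances, a coarse one $\delta$ and a fine one $\xi=H\delta^2$. All parameters are specified in Section \ref{sec:analysis}.

Algorithm \ref{alg:label} estimates $\mathsf Q^\pi_\beta(s,a)-\mathsf Q^\pi_\beta(s,a_\circ)$ by rollouts. We use its output as a \emph{label} for $f^*_\beta(s,a)$.

\begin{algorithm}[t]
\caption{Label Estimation}\label{alg:label}
\begin{algorithmic}[1]
\State \textbf{Input:} pair $(s,a)$, policy $\pi$, inverse temperature $\beta$
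\For{$i=1,\dots,n_1$}
\State Reset to $s_0=s$, play $a_0=a$, follow $\pi$ up to time $T-1$, and set
\[
\hat Q_i\gets\beta g(s_0,a_0)+\sum_{t=1}^{T-1}\gamma^t\big(\beta g(s_t,a_t)-\KL(\pi(s_t)\|\pi_0(s_t))\big)
\]
\State Repeat the previous line with $a_0=a_\circ$ to obtain $\hat Q_i^\circ$
\EndFor
\State \textbf{Output:} $y=\frac1{n_1}\sum_i(\hat Q_i-\hat Q_i^\circ)$ and the states $s_0,\dots,s_{T-1}$ of all rollouts
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:anneal} takes a finite set $\cF$ of logits from the class. At level $j$ it keeps the surviving candidates $\cF_j\subseteq\cF$ and guesses that $f^*_{\beta_j}$ is their pointwise median. A guess is checked only on a certificate.

\begin{definition}\label{def:cert}
Fix a function $\hat f$. A set $C$ of state-action pairs \emph{pins} a pair $x$ if every $f\in\cF$ with $|f-\hat f|\le8\xi$ on $C$ satisfies $|f(x)-\hat f(x)|\le\delta/2$. A \emph{certificate} for $(\hat f,X)$ is a subset of $X$ that pins every element of $X$.
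\end{definition}

\begin{algorithm}[t]
\caption{Certified Annealing}\label{alg:anneal}
\begin{algorithmic}[1]
\State \textbf{Input:} multiplier $\lambda$, finite set of logits $\cF$
\State $\cF_j\gets\cF$ for $1\le j\le N$, and $\hat f_0\gets0$
\For{at most $M$ rounds}
\State $\hat f_j\gets$ pointwise median of $\cF_j$, for $1\le j\le N$
\State Draw $n_0$ trajectories $s_0,\dots,s_{T-1}$ of $\pi[\hat f_N]$ from $\rho$, and set $X_N\gets\{\text{their states}\}\times\cA$
\For{$j=N,\dots,1$}
\State $C_j\gets$ a smallest certificate for $(\hat f_j,X_j)$
\State For each $x\in C_j$, get $y_j(x)$ from Algorithm \ref{alg:label} with input $\big(x,\pi[(1+\kappa)\hat f_{j-1}],\beta_j\big)$
\State $X_{j-1}\gets\{\text{states returned by these calls}\}\times\cA$
\EndFor
\If{$|y_j(x)-\hat f_j(x)|>4\xi$ for some $j$ and $x\in C_j$}\Comment{A mismatch}
\State Take a mismatch with the smallest $j$ and set $\cF_j\gets\{f\in\cF_j:|f(x)-y_j(x)|\le4\xi\}$
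\Else
\State \textbf{return} $\pi[f]$ for any $f\in\cF$ with $|f-\hat f_N|\le\delta/2$ on $X_N$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If some $\cF_j$ becomes empty, no suitable $f$ exists, or the rounds run out, Algorithm \ref{alg:anneal} returns $\pi_0$. The analysis counts these outcomes as failures.

PD-CA wraps Algorithm \ref{alg:anneal} in a bisection over $\lambda$. Let $\zeta=\epsilon/(4\lambda_{\max})$. To \emph{query} $\lambda$ is to run Algorithm \ref{alg:anneal}, obtain a policy $\pi^\lambda$, and compute by rollouts an estimate $\hat c_\lambda$ of $J_c^{\pi^\lambda}$ with accuracy $\zeta$.

\begin{algorithm}[t]
\caption{Primal-Dual Certified Annealing (PD-CA)}\label{alg:main}
\begin{algorithmic}[1]
\State Query $\lambda_-\gets0$. If $\hat c_0\ge\zeta$, \textbf{return} the resulting policy
\State Query $\lambda_+\gets\lambda_{\max}$
\While{$\lambda_+-\lambda_->\epsilon/(4H)$}
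\State Query $\lambda=(\lambda_-+\lambda_+)/2$. If $\hat c_\lambda\ge\zeta$, set $\lambda_+\gets\lambda$. Otherwise set $\lambda_-\gets\lambda$
\EndWhile
\State \textbf{return} the mixture of $\pi^{\lambda_+}$ and $\pi^{\lambda_-}$ with weights $q,1-q$ such that $q\hat c_{\lambda_+}+(1-q)\hat c_{\lambda_-}=\zeta$
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We begin with the conditions on the policy class. All proofs are in the appendix.

\begin{assumption}\label{ass:score}
For all $(s,a)$, the map $\theta\mapsto\log\pi_\theta(a|s)$ is $G$-Lipschitz and $B$-smooth. Moreover, $\pi_0(a|s)\ge e^{-L}$ for some $L\ge1$.
\end{assumption}

A uniform initial policy allows $L=\max\{1,\log|\cA|\}$. Among the upper bounds, only Lemma \ref{lem:compat} uses smoothness.

\begin{assumption}[Path realizability]\label{ass:path}
For every $\lambda\in\Lambda$ and $\beta>0$, there is a $\theta$ with $\|\theta\|\le W\beta$ and $\|f_\theta-f^*_\beta\|_\infty\le\beta\eapp$.
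\end{assumption}

The factors $\beta$ match the scale of $f^*_\beta$, so that $\eapp$ is measured in units of value. Assumption \ref{ass:path} concerns optimal policies only, and it survives when policies are added to the class. It follows from the uniform form of the usual compatibility condition.

\begin{lemma}\label{lem:compat}
Let Assumption \ref{ass:score} hold. Suppose that for all $\theta\in\mathbb R^d$ and $\lambda\in\Lambda$ there is an $\omega$ with
\begin{equation}\label{eq:compat}
\|\omega\|\le W,\qquad \big\|\omega^\top\nabla_\theta\log\pi_\theta-A^{\pi_\theta}_{r+\lambda c}\big\|_\infty\le\eta .
\end{equation}
Then Assumption \ref{ass:path} holds with $\eapp=2H\eta$.
\end{lemma}

In particular, $\eapp=0$ for tabular softmax policies, and for log-linear policies whenever all action values are linear with bounded coefficients.

Fix $\epsilon\in(0,1]$, and let $\bar\beta=16HL/\epsilon$ and $\Theta=\{\theta:\|\theta\|\le W\bar\beta\}$. Our upper bounds use the conditions above only for $\theta\in\Theta$ and $\beta\le\bar\beta$. The following quantity takes the place of FND.

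\begin{definition}\label{def:star}
Let $0<\delta\le1/(64H)$. The \emph{star number} at resolution $\delta$ is the largest $k$ for which there are reachable pairs $x_1,\dots,x_k$ and parameters $\theta_0,\dots,\theta_k\in\Theta$ with
\[
|f_{\theta_i}(x_i)-f_{\theta_0}(x_i)|>\delta/4,\qquad |f_{\theta_i}(x_j)-f_{\theta_0}(x_j)|\le16H\delta^2\qquad(1\le i,j\le k,\ j\neq i).
\]
We write $\st$ for a known upper bound on it.
\end{definition}

\begin{lemma}\label{lem:examples}
(a) If the logits $\{f_\theta\}_{\theta\in\Theta}$ span a space of dimension at most $D$, one may take $\delta=1/(64H\sqrt{2D})$ and $\st=2D$. (b) If their eluder dimension \cite{russo2013} at scale $\delta/4$ is at most an integer $D$, and $\delta\le1/(64H\sqrt D)$, one may take $\st=D$.
\end{lemma}

Neither bound depends on the transition kernel. Part (a) covers log-linear policies, with $D=d$. It also covers logits that are polynomials of degree $k$ in $\theta$, with $D=\binom{d+k}{k}$, such as networks with polynomial activations.

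We now set the parameters for a failure probability $p\in(0,1)$. Let $\cF$ consist of the logits of a $\xi/(4G)$-net of $\Theta$, chosen so that $\log|\cF|\le d\log(1+8GW\bar\beta/\xi)$. Put
\begin{equation}\label{eq:params}
\begin{gathered}
\kappa=\frac{\delta}{2HL},\qquad \beta_0=\frac\delta{2HR},\qquad N=\min\{j:\beta_j\ge\bar\beta/2\},\qquad M=N\lfloor\log_2|\cF|\rfloor+1,\\
Z=H(\bar\beta R+L),\quad T=\Big\lceil H\log\frac{4Z}\xi\Big\rceil,\quad n_0=\Big\lceil\frac{4Z}{\xi}\log\frac{|\cF|}{p_0}\Big\rceil,\quad n_1=\Big\lceil\frac{32Z^2}{\xi^2}\log\frac2{p_0}\Big\rceil .
\end{gathered}
\end{equation}
Here $p_0=p/[I(M(NK+1)+1)]$, where $I=2+\lceil\log_2(4H\lambda_{\max}/\epsilon)\rceil$ bounds the number of queried multipliers and $K$ is the smallest positive integer with
\begin{equation}\label{eq:K}
K\ge2(\st+1)\Big(1+\log_2\big(|\cA|T(n_0+2Kn_1)\big)\Big).
\end{equation}
The right side of \eqref{eq:K} grows logarithmically in $K$, so $K=\tO(\st+1)$. Throughout, $\tO$ hides logarithmic factors in all parameters, including $G$, $W$, $|\cA|$ and $1/p$.

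\subsection{Local Accuracy of the Labels}

The first lemma says that the start of the path is known, that each level predicts the next, and that one evaluation squares the prediction error.

\begin{lemma}\label{lem:path}
Under Assumption \ref{ass:score}, the following hold.
\begin{itemize}
\item[(a)] $\|f^*_{\beta_0}\|_\infty\le\delta$.
\item[(b)] $\|f^*_{\beta_j}-(1+\kappa)f^*_{\beta_{j-1}}\|_\infty\le\delta/2$ for $j\ge1$.
\item[(c)] If $\|f-f^*_\beta\|_\infty\le2\delta$, then $\mathsf V^*_\beta-\mathsf V_\beta^{\pi[f]}$ and $\mathsf Q^*_\beta-\mathsf Q_\beta^{\pi[f]}$ lie in $[0,2\xi]$ on reachable states.
\end{itemize}
\end{lemma}

Our guesses will not be uniformly accurate. Call $\hat f_j$ \emph{accurate at $s$} if $\max_a|\hat f_j(s,a)-f^*_{\beta_j}(s,a)|\le\delta$. Accuracy is needed only at the states that the rollouts actually visit.

\begin{lemma}\label{lem:label}
Consider one call of Algorithm \ref{alg:label} at level $j$ and pair $x$. Conditionally on the past, the following event has probability at most $p_0$: the guess $\hat f_{j-1}$ is accurate at every returned state, and yet $|y_j(x)-f^*_{\beta_j}(x)|>3\xi$.
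\end{lemma}

\subsection{Size of the Certificates}

Each call of Algorithm \ref{alg:label} returns many states. The next lemma keeps their number from multiplying across levels.

\begin{lemma}\label{lem:cert}
For every function $\hat f$ and every nonempty finite set $X$ of reachable pairs, $(\hat f,X)$ has a certificate of size at most $2(\st+1)(1+\log_2|X|)$. Consequently, $|C_j|\le K$ throughout Algorithm \ref{alg:anneal}.
\end{lemma}

\subsection{Global Convergence for a Fixed Multiplier}

Samples are collected from level $N$ down to level $1$, but their validity is proved in the opposite order. The guess $\hat f_0$ is accurate everywhere, so the labels of level $1$ are correct. If they match $\hat f_1$, the certificate extends its accuracy to all of $X_1$, so the labels of level $2$ are correct, and so on.

\begin{lemma}\label{lem:lagrange}
Let Assumptions \ref{ass:score} and \ref{ass:path} hold, and let $\epsilon\ge32L\eapp/\delta^2$. For each $\lambda\in\Lambda$, with probability at least $1-M(NK+1)p_0$, Algorithm \ref{alg:anneal} returns a policy $\pi_\theta$ with
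\[
J^{\pi_\theta}_{r+\lambda c}\ge\max_\pi J^\pi_{r+\lambda c}-\epsilon/4 .
\]
\end{lemma}

\subsection{Optimality Gap and Constraint Violation}

Combining Lemma \ref{lem:lagrange} with the bisection gives our main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:slater}--\ref{ass:path} hold, let $\delta\le1/(64H)$, and let $\epsilon\in(0,1]$ satisfy $\epsilon\ge32L\eapp/\delta^2$. With probability at least $1-p$, PD-CA returns a mixture $\hat\pi$ of at most two policies in the class such that
\begin{equation}\label{eq:guarantee}
J_r^{\hat\pi}\ge J^*-\epsilon,\qquad J_c^{\hat\pi}\ge0 .
\end{equation}
Its sample complexity is
\[
\tO\left(\frac{(\st+d)\,d\,L^4}{(1-\gamma)^7\,\delta^6\,\csl^2\,\epsilon^2}\right).
\]
\end{theorem}

The bound involves no Fisher eigenvalue, concentrability coefficient or action gap. It is polynomial in all parameters for the classes of Lemma \ref{lem:examples}. The exponent of $\epsilon$ is optimal, since tabular CMDPs are a special case \cite{vaswani2022}.

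As written, Algorithm \ref{alg:anneal} enumerates $\cF$. For log-linear policies, the median can be replaced by the center of an ellipsoid and the certificate by the support of an experimental design.

\begin{theorem}\label{thm:linear}
Let $\pi_\theta(a|s)\propto\pi_0(a|s)\exp(\theta^\top\phi(s,a))$, and let the hypotheses of Theorem \ref{thm:main} hold with $\delta=1/(64H\sqrt{2d})$. A variant of PD-CA achieves \eqref{eq:guarantee} with probability at least $1-p$ using $\tO(d^6H^{13}L^4\csl^{-2}\epsilon^{-2})$ samples. It evaluates $\phi$ and $\pi_0$ only at visited states, and performs $\mathrm{poly}(d,H,L,|\cA|,1/\csl,1/\epsilon,\log(2+GW),\log(1/p))$ real arithmetic operations, counting evaluations of $\exp$ and $\log$.
\end{theorem}

\begin{remark}[The assumption does not restrict the dynamics]
The proofs use Assumption \ref{ass:path} only at $\beta_1,\dots,\beta_N$ and at the queried multipliers. For an unconstrained MDP ($c\equiv1$), only $\lambda=0$ is queried, so the assumption concerns just $N$ functions. In Theorem \ref{thm:linear}, $N=\tO(H^2L\sqrt d)$, and hence $N\le d$ for some $d=\tO(H^4L^2)$. Taking the functions $f^*_{\beta_j}/\beta_j$ as features shows that \emph{every} MDP has a feature map of this dimension for which the theorem's conclusion holds. Realizability of all policies is very different. In an MDP made of $k$ disjoint two-step chains, the functions $Q^\pi$ can already span $k$ dimensions.
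\end{remark}

\subsection{Necessity of the Star Number}

One might hope that compatibility at \emph{every} parameter, which is much stronger than Assumption \ref{ass:path}, would make the star number unnecessary. It does not.

\begin{theorem}\label{thm:lower}
For all integers $m,n\ge3$, there are a policy class with $d=m(n+1)+1$ and a family of $2^n$ deterministic CMDPs with two actions, $H=2n$ and $c\equiv1$, such that the following hold.
\begin{itemize}
\item[(a)] Assumption \ref{ass:score} holds with $G$, $B$ and $L$ polynomial in $m$ and $n$.
\item[(b)] In every CMDP of the family, \eqref{eq:compat} holds for all $\theta\in\mathbb R^d$ and all $\lambda$, with $W=30m$ and $\eta=660\,mn\,e^{-m/2}$.
\item[(c)] Any learner that returns a $\frac14$-optimal policy with probability at least $\frac12$ in every CMDP of the family needs a budget of at least $2^{n-1}-2$ samples. This holds even if it knows the class and the family and has unlimited computation.
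\end{itemize}
\end{theorem}

Take $m=n$ large, $\delta=1/(64H)$ and $\epsilon=1/4$. These CMDPs have $2^n+1$ reachable states, so one may take $\st=2(2^n+1)$. Lemma \ref{lem:compat} and Theorem \ref{thm:main} give an upper bound of $\st\cdot\mathrm{polylog}(\st)$, and Theorem \ref{thm:lower} gives a lower bound of $\Omega(\st)$. The dependence on $\st$ is thus optimal up to logarithmic factors. By Theorem \ref{thm:linear}, any log-linear class satisfying (a) and (b) would be learnable in time polynomial in $n$.

\section{Conclusions and Limitations}

With resets, a CMDP can be learned at the rate $\tO(\epsilon^{-2})$ from any Lipschitz policy class that contains the regularization path and has a small star number. Neither closure nor coverage is needed. The dependence on the star number cannot be improved in the worst case, even under uniform compatibility with exponentially small error.

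Several limitations remain. The algorithm resets repeatedly to visited states, and we do not know whether path realizability suffices without resets. For general classes its running time is exponential in $d$. Approximation error is measured uniformly over reachable states, whereas \cite{mondal2024} uses a mean square under the optimal occupancy, so the two results are not nested. The powers of $H$ and $1/\delta$, and the amplification of $\eapp$, are unlikely to be optimal. Finally, the error $\eta$ in Theorem \ref{thm:lower} can be made arbitrarily small at logarithmic cost in the dimension, but the case $\eta=0$ is not covered.

\appendix

\section{Proof of Lemma \ref{lem:compat}}

The set of reachable states is closed under $P$, so we may work on it alone. Fix $\lambda$, $\beta$ and an integer $k$, and put $u=\beta/k$. Starting from $\theta_0=0$, let $\theta_{i+1}=\theta_i+u\omega_i$, where $\omega_i$ satisfies \eqref{eq:compat} at $\theta_i$. Then $\|\theta_k\|\le W\beta$. By smoothness,
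\[
\log\pi_{\theta_{i+1}}-\log\pi_{\theta_i}=uA_g^{\pi_{\theta_i}}+e_i,\qquad\|e_i\|_\infty\le u\eta+Bu^2W^2/2 .
\]
Let $U=u\sum_{i<k}V_g^{\pi_{\theta_i}}$ and $e=\sum_{i<k}e_i$. Summing over $i$ and using $A_g^\pi=g+\gamma PV_g^\pi-V_g^\pi$ gives
\[
\log(\pi_{\theta_k}/\pi_0)=Q'-U,\qquad\text{where } Q'=\beta g+e+\gamma PU .
\]
Since $\pi_{\theta_k}(\cdot|s)$ sums to one, $U(s)=\log\sum_a\pi_0(a|s)\exp Q'(s,a)$. Thus the bounded pair $(Q',U)$ solves \eqref{eq:soft} with $\beta g+e$ in place of $\beta g$. The log-sum-exp map is $1$-Lipschitz in the supremum norm, so
\[
\|Q'-\mathsf Q^*_\beta\|_\infty\le\|e\|_\infty+\gamma\|Q'-\mathsf Q^*_\beta\|_\infty .
\]
As $f_{\theta_k}(s,a)=Q'(s,a)-Q'(s,a_\circ)$, we obtain
\[
\|f_{\theta_k}-f^*_\beta\|_\infty\le2H\|e\|_\infty\le2H\beta\eta+HB\beta^2W^2/k .
\]
The map $\theta\mapsto f_\theta$ is $2G$-Lipschitz in $\|\cdot\|_\infty$, and the ball of radius $W\beta$ is compact. A limit point of the final iterates as $k\to\infty$ therefore has the required property. \qed

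\section{Proof of Lemma \ref{lem:examples}}

Take $x_1,\dots,x_k$ and $\theta_0,\dots,\theta_k$ as in Definition \ref{def:star}, and put $u_i=f_{\theta_i}-f_{\theta_0}$.

(a) The matrix $Y_{ij}=u_i(x_j)/u_i(x_i)$ has rank at most $D$ and unit diagonal. Its other entries have magnitude at most $64H\delta=(2D)^{-1/2}$. Hence
\[
k^2=(\mathrm{tr}\,Y)^2\le\mathrm{rank}(Y)\,\|Y\|_F^2\le Dk+k^2/2,
\]
which gives $k\le2D$.

(b) Suppose $k\ge D+1$. For each $i\le D+1$, we have $\sum_{j<i}u_i(x_j)^2\le D(16H\delta^2)^2\le(\delta/4)^2$, while $|u_i(x_i)|>\delta/4$. So each of these $D+1$ points is $(\delta/4)$-independent of its predecessors, contradicting the bound on the eluder dimension. \qed

\section{Proof of Lemma \ref{lem:path}}

By Assumption \ref{ass:score}, $0\le\KL(\pi(s)\|\pi_0(s))\le L$ for every $\pi$. Therefore
\begin{equation}\label{eq:split}
\mathsf V^\pi_\beta=\beta V_g^\pi-D^\pi,\qquad 0\le D^\pi\le HL,
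\end{equation}
where $D^\pi$ does not depend on $\beta$ and $D^{\pi_0}=0$.

(a) By \eqref{eq:split}, $|\mathsf V^*_\beta|\le\beta HR$, and so $|\mathsf Q^*_\beta|\le\beta HR$. Thus $\|f^*_{\beta_0}\|_\infty\le2\beta_0HR=\delta$.

(b) By \eqref{eq:split}, $\mathsf V^\pi_{\beta_j}-(1+\kappa)\mathsf V^\pi_{\beta_{j-1}}=\kappa D^\pi\in[0,\delta/2]$. Maximizing both values over $\pi$ shows that $\mathsf V^*_{\beta_j}-(1+\kappa)\mathsf V^*_{\beta_{j-1}}\in[0,\delta/2]$. By \eqref{eq:soft}, the same holds for $\mathsf Q^*$. Subtracting the values at $a$ and $a_\circ$ proves the claim.

(c) Let $\pi=\pi[f]$. Equation \eqref{eq:soft} gives $\log(\pi^*_\beta/\pi_0)=\mathsf Q^*_\beta-\mathsf V^*_\beta$. Averaging over $a\sim\pi(s)$ yields
\[
\sum_a\pi(a|s)\mathsf Q^*_\beta(s,a)-\KL(\pi(s)\|\pi_0(s))=\mathsf V^*_\beta(s)-\KL(\pi(s)\|\pi^*_\beta(s)).
\]
Subtracting the Bellman equation of $\pi$ and unrolling, we get
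\[
\mathsf V^*_\beta(s)-\mathsf V^\pi_\beta(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^t\KL(\pi(s_t)\|\pi^*_\beta(s_t))\Big|s_0=s\Big].
\]
At a reachable state $s$, let $u=f^*_\beta(s,\cdot)-f(s,\cdot)\in[-2\delta,2\delta]$. Hoeffding's lemma gives
\[
\KL(\pi(s)\|\pi^*_\beta(s))=\log\E_{a\sim\pi(s)}\big[e^{u(a)}\big]-\E_{a\sim\pi(s)}[u(a)]\le(4\delta)^2/8=2\delta^2 .
\]
So the value gap lies in $[0,2H\delta^2]=[0,2\xi]$. The action-value gap is $\gamma P$ applied to it. \qed

\section{Proof of Lemma \ref{lem:label}}

Condition on the past. This fixes $x=(s,a)$, the guess $\hat f_{j-1}$, and the set $\mathcal G$ of states at which it is accurate. Define
\[
\tilde f=(1+\kappa)\hat f_{j-1}\ \text{ on }\mathcal G,\qquad \tilde f=f^*_{\beta_j}\ \text{ elsewhere}.
\]
By Lemma \ref{lem:path}(b), $\|\tilde f-f^*_{\beta_j}\|_\infty\le(1+\kappa)\delta+\delta/2\le2\delta$. By Lemma \ref{lem:path}(c), the number $\mu=\mathsf Q^{\pi[\tilde f]}_{\beta_j}(s,a)-\mathsf Q^{\pi[\tilde f]}_{\beta_j}(s,a_\circ)$ is within $2\xi$ of $f^*_{\beta_j}(x)$.

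Consider a hypothetical call that uses the policy $\pi[\tilde f]$. Since $\beta_j\le\bar\beta$, each regularized return has magnitude at most $Z$. Truncation changes the mean of the output by at most $2Z\gamma^T\le\xi/2$. By Hoeffding's inequality, the output is within $\xi/2$ of its mean except with probability $2\exp(-n_1\xi^2/(32Z^2))\le p_0$. So it is within $3\xi$ of $f^*_{\beta_j}(x)$ except with probability $p_0$.

The actual and hypothetical policies agree on $\mathcal G$. Hence any collection of rollouts that stays in $\mathcal G$ has the same probability, and produces the same output, in both calls. The event in the lemma consists only of such collections, so its probability is at most $p_0$. \qed

\section{Proof of Lemma \ref{lem:cert}}

Since $\delta\le1/(64H)$, we have $8\xi\le\delta/8$. In particular, a set pins its own elements. Also, enlarging a set preserves what it pins.

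We first show that in any finite set $Y$ of reachable pairs, at most $\st+1$ elements $x$ are not pinned by $Y\setminus\{x\}$. Let $x_1,\dots,x_k$ be these elements. For each $i$, there is $f_i\in\cF$ with $|f_i-\hat f|\le8\xi$ on $Y\setminus\{x_i\}$ and $|f_i(x_i)-\hat f(x_i)|>\delta/2$. For $i,j<k$ with $j\ne i$,
\[
|f_i(x_i)-f_k(x_i)|>\delta/2-8\xi\ge\delta/4,\qquad|f_i(x_j)-f_k(x_j)|\le16\xi .
\]
Definition \ref{def:star}, with $f_k$ as the center, gives $k-1\le\st$.

Now build the certificate in stages, and let $U\subseteq X$ be the set of elements not yet pinned. Put $k_0=2(\st+1)$. If $|U|\le k_0$, add all of $U$ and stop. Otherwise, draw a uniform $(k_0+1)$-subset $Y$ of $U$ and a uniform $x\in Y$. By the previous paragraph, $Y\setminus\{x\}$ fails to pin $x$ with probability at most $(\st+1)/(k_0+1)<1/2$. Given $Y\setminus\{x\}$, the element $x$ is uniform on the rest of $U$. Hence some $k_0$-subset of $U$ leaves fewer than $|U|/2$ elements unpinned, and we add it. The process ends within $1+\log_2|X|$ stages.

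For the last claim, $|X_N|\le|\cA|Tn_0$, and $|C_j|\le K$ implies $|X_{j-1}|\le2|\cA|TKn_1$. Downward induction on $j$ with \eqref{eq:K} gives $|C_j|\le K$ for all $j$. \qed

\section{Proof of Lemma \ref{lem:lagrange}}\label{app:lagrange}

The condition on $\epsilon$ says that $\bar\beta\eapp\le\xi/2$. Since $\theta\mapsto f_\theta$ is $2G$-Lipschitz, Assumption \ref{ass:path} gives functions $f_j^\circ\in\cF$ with
\begin{equation}\label{eq:target}
\|f^\circ_j-f^*_{\beta_j}\|_\infty\le\xi,\qquad1\le j\le N .
\end{equation}

\subsection{The Good Event}

In a given round, write $\hat\pi=\pi[\hat f_N]$. For $f\in\cF$, define
\[
\mathcal B_f=\Big\{s:\ \max_a|f-\hat f_N|(s,a)>\delta/2\ \text{ or }\ \max_a|f^\circ_N-\hat f_N|(s,a)>\delta/2\Big\},
\]
and let $\tau_f$ be the first time $t\ge0$ with $s_t\in\mathcal B_f$. These sets are fixed at the start of the round. If $\Pr_{\hat\pi}(\tau_f<T)>\xi/(4Z)$, then all $n_0$ trajectories miss $\mathcal B_f$ with probability at most $e^{-n_0\xi/(4Z)}\le p_0/|\cF|$. So, except with probability $p_0$,
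\begin{equation}\label{eq:miss}
\text{every $f\in\cF$ whose set $\mathcal B_f$ is missed by all $n_0$ trajectories has }\Pr\nolimits_{\hat\pi}(\tau_f<T)\le\frac{\xi}{4Z}.
\end{equation}
By Lemma \ref{lem:cert}, a round calls Algorithm \ref{alg:label} at most $NK$ times. With probability at least $1-M(NK+1)p_0$, statement \eqref{eq:miss} holds in every round and the event of Lemma \ref{lem:label} never occurs. We assume this from now on.

\subsection{Termination}

Fix a round. We claim that if levels $1,\dots,j$ have no mismatch, then $\hat f_j$ is accurate at all states of $X_j$. For $j=0$, this is Lemma \ref{lem:path}(a). Suppose that $\hat f_{j-1}$ is accurate at all states of $X_{j-1}$. Lemma \ref{lem:label} and \eqref{eq:target} give
\begin{equation}\label{eq:valid}
|y_j(x)-f^*_{\beta_j}(x)|\le3\xi\quad\text{and}\quad|y_j(x)-f_j^\circ(x)|\le4\xi\qquad\text{for all }x\in C_j .
\end{equation}
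If level $j$ has no mismatch, then $|f_j^\circ-\hat f_j|\le8\xi$ on $C_j$. Since $C_j$ is a certificate,
\begin{equation}\label{eq:pinned}
|f_j^\circ-\hat f_j|\le\delta/2\quad\text{on }X_j .
\end{equation}
Together with \eqref{eq:target} and $\xi\le\delta/2$, this proves the claim.

It follows that \eqref{eq:valid} holds at the smallest level $j$ with a mismatch. The update therefore keeps $f_j^\circ$ in $\cF_j$. At the mismatched pair, the median lies outside $[y_j(x)-4\xi,y_j(x)+4\xi]$, so the update removes at least half of $\cF_j$. There are thus at most $N\lfloor\log_2|\cF|\rfloor=M-1$ updates, and some round has no mismatch. In that round, $f_N^\circ$ is an admissible output by \eqref{eq:pinned}, so the algorithm returns some $\pi[f]$ with $f\in\cF$.

\subsection{Value of the Returned Policy}

By the output rule and \eqref{eq:pinned}, all $n_0$ trajectories of the final round miss $\mathcal B_f$. So \eqref{eq:miss} applies. Outside $\mathcal B_f$, we have $\pi[f]\le e^\delta\hat\pi$, and hence $\Pr_{\pi[f]}(\tau_f=t)\le e^{\delta t}\Pr_{\hat\pi}(\tau_f=t)$. Because $\gamma e^\delta\le1$,
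\[
\E_{\pi[f]}[\gamma^{\tau_f}]\le\Pr\nolimits_{\hat\pi}(\tau_f<T)+\gamma^T\le\frac{\xi}{2Z}.
\]
Let $\tilde f$ equal $f^*_{\beta_N}$ on $\mathcal B_f$ and $f$ elsewhere. The policies $\pi[f]$ and $\pi[\tilde f]$ can be coupled until time $\tau_f$, so
\begin{equation}\label{eq:couple}
\big|J_g^{\pi[f]}-J_g^{\pi[\tilde f]}\big|\le2HR\cdot\frac{\xi}{2Z}\le\frac\xi{\bar\beta}.
\end{equation}
The definition of $\mathcal B_f$ and \eqref{eq:target} give $\|\tilde f-f^*_{\beta_N}\|_\infty\le\delta+\xi\le2\delta$. By \eqref{eq:split} and Lemma \ref{lem:path}(c),
\[
\beta_NJ_g^{\pi[\tilde f]}\ge\E_\rho\mathsf V_{\beta_N}^{\pi[\tilde f]}\ge\E_\rho\mathsf V^*_{\beta_N}-2\xi\ge\beta_N\max_\pi J_g^\pi-HL-2\xi .
\]
Combining this with \eqref{eq:couple} and $\bar\beta/2\le\beta_N\le\bar\beta$, we conclude that
\[
\max_\pi J_g^\pi-J_g^{\pi[f]}\le\frac{HL+3\xi}{\beta_N}\le\frac{4HL}{\bar\beta}=\frac\epsilon4 .
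\]
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By Hoeffding's inequality, $\tO(H^2\zeta^{-2})$ rollouts of length $\tO(H)$ estimate $J_c^{\pi^\lambda}$ within $\zeta$, except with probability $p_0$. At most $I$ multipliers are queried. By Lemma \ref{lem:lagrange} and the choice of $p_0$, with probability at least $1-p$, each of them satisfies
\begin{equation}\label{eq:oracle}
|\hat c_\lambda-J_c^{\pi^\lambda}|\le\zeta,\qquad J_r^{\pi^\lambda}+\lambda J_c^{\pi^\lambda}\ge\max_\pi J^\pi_{r+\lambda c}-\frac\epsilon4\ge J^*-\frac\epsilon4 .
\end{equation}

\subsection{Constraint and Objective}

If $\hat c_0\ge\zeta$, then \eqref{eq:guarantee} follows directly from \eqref{eq:oracle}. Suppose otherwise. Comparing with the policy $\bar\pi$ of Assumption \ref{ass:slater}, and using $0\le J_r^\pi\le H$, we find
\[
\lambda_{\max}J_c^{\pi^{\lambda_{\max}}}\ge\lambda_{\max}\csl-H-\epsilon/4=H-\epsilon/4\ge2\lambda_{\max}\zeta .
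\]
Hence $\hat c_{\lambda_{\max}}\ge\zeta$, and the bisection maintains $\hat c_{\lambda_-}<\zeta\le\hat c_{\lambda_+}$. So the weight $q\in[0,1]$ exists, and the output satisfies $0\le J_c^{\hat\pi}\le2\zeta$.

At termination, $(\lambda_+-\lambda_-)|J_c^{\pi^{\lambda_-}}|\le\epsilon/4$. By \eqref{eq:oracle}, both components of the mixture then satisfy $J_r+\lambda_+J_c\ge J^*-\epsilon/2$. Therefore
\[
J_r^{\hat\pi}\ge J^*-\epsilon/2-2\lambda_{\max}\zeta=J^*-\epsilon .
\]

\subsection{Final Result}

One run of Algorithm \ref{alg:anneal} uses $\mathcal O(MT(n_0+NKn_1))$ samples. From \eqref{eq:params},
\[
N=\tO\Big(\frac{HL}\delta\Big),\quad M=\tO(Nd),\quad T=\tO(H),\quad n_1=\tO\Big(\frac{H^2L^2R^2}{\delta^4\epsilon^2}\Big),\quad n_0=\tO(dn_1).
\]
The total is $\tO\big((\st+d)dH^5L^4R^2\delta^{-6}\epsilon^{-2}\big)$, which dominates the cost of computing $\hat c_\lambda$. The number $I$ of runs is logarithmic, and $R\le3H/\csl$. This proves the theorem. \qed

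\section{Proof of Theorem \ref{thm:linear}}

Here $f_\theta(x)=\theta^\top\varphi(x)$ with $\varphi(s,a)=\phi(s,a)-\phi(s,a_\circ)$. This vector is a difference of two scores, so $\|\varphi\|\le2G$. We use two standard facts.
\begin{itemize}
\item For a finite set $Y\subset\mathbb R^d$, one can compute in time $\mathrm{poly}(|Y|,d)$ a subset $Y'$ of size at most $K_d=\tO(d)$ such that $\max_{y\in Y}|u^\top y|\le\sqrt{2d}\max_{y\in Y'}|u^\top y|$ for all $u$. The support of a near-optimal design on the span of $Y$ has this property \cite{todd2016,lattimore2020}.
\item Any half of an ellipsoid, cut through its center, lies in an efficiently computable ellipsoid whose volume is at most $e^{-1/(2d+2)}$ times the original \cite{gls}.
\end{itemize}

Modify Algorithm \ref{alg:anneal} as follows. Replace each $\cF_j$ by an ellipsoid, initially the ball of radius $W\bar\beta+\xi/(4G)$ about the origin. Let $\hat f_j=f_{\hat\theta_j}$, where $\hat\theta_j$ is its center. Choose $C_j$ by applying the first fact to $\varphi(X_j)$. On a mismatch at $x$, apply the second fact to the half on which
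\[
\big(y_j(x)-\hat f_j(x)\big)\,\varphi(x)^\top(\theta-\hat\theta_j)\ge0 .
\]
If there is no mismatch, return $\pi[\hat f_N]$. Use $K=K_d$ and $M=1+N\lceil2d(d+1)\log(1+4GW\bar\beta/\xi)\rceil$, with the other parameters defined as before.

Let $\theta_j^\circ$ be the parameter that Assumption \ref{ass:path} provides at $\beta_j$, and take $f_j^\circ=f_{\theta_j^\circ}$. Three steps of Appendix \ref{app:lagrange} need to be checked.

First, if $|f^\circ_j-\hat f_j|\le8\xi$ on $C_j$, then $|f_j^\circ-\hat f_j|\le8\xi\sqrt{2d}=\delta/8$ on $X_j$. So \eqref{eq:pinned} holds.

Second, every $\theta$ within distance $\xi/(4G)$ of $\theta_j^\circ$ has $\|f_\theta-f^*_{\beta_j}\|_\infty\le\xi$. At the smallest level with a mismatch, all such $\theta$ satisfy $|f_\theta(x)-y_j(x)|\le4\xi<|\hat f_j(x)-y_j(x)|$. Hence $\varphi(x)\ne0$, and this whole ball lies in the retained half. Comparing volumes bounds the number of updates by $M-1$.

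Third, \eqref{eq:miss} is now needed only for $f=\hat f_N$, which is fixed at the start of the round.

The rest of Appendices \ref{app:lagrange} and \ref{app:main} is unchanged. With $M=\tO(Nd^2)$ and $K=\tO(d)$, the sample complexity is
\[
\tO(d^3H^5L^4R^2\delta^{-6}\epsilon^{-2})=\tO(d^6H^{13}L^4\csl^{-2}\epsilon^{-2}).
\]
Every step takes time polynomial in $d$, $|\cA|$ and the number of samples. \qed

\section{Proof of Theorem \ref{thm:lower}}

The notation in this appendix is independent of the algorithm's parameters. Let $\sigma(t)=1/(1+e^{-t})$.

\subsection{The CMDPs and Part (c)}

Let $\cA=\{\pm1\}$ and $\gamma=1-1/(2n)$. The states are the strings $u\in\cA^j$ with $0\le j<n$, a \emph{gate} $o_k$ for each $k\in\cA^n$, and an absorbing sink. The process starts at the empty string. For $|u|<n-1$, action $a$ leads from $u$ to $ua$. The CMDP $\mathcal M_z$ is indexed by $z\in\cA^n$. In it, for $|u|=n-1$, action $a$ leads to $o_z$ if $ua=z$ and to the sink otherwise. Both actions lead from a gate to the sink. Action $+1$ at a gate earns reward $1$, and all other rewards are $0$. Since $c\equiv1$, every policy is feasible and $A^\pi_{r+\lambda c}=A_r^\pi$.

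The optimal value is $\gamma^n\ge1/2$. A $\frac14$-optimal policy must therefore play the sequence $z$ with probability at least $1/2$. Any policy or mixture can do so for at most two sequences. Draw $z$ uniformly, and couple the learner's run on $\mathcal M_z$ with its run on the CMDP in which every sequence leads to the sink. The runs agree unless the latter queries the last edge of $z$. With a budget of $b$ samples, the probability of success is thus at most $(b+2)2^{-n}$. This proves (c) for any policy class that does not depend on $z$.

\subsection{The Policy Class and Part (a)}

Fix a smooth function $S:\mathbb R\to[0,1]$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $0\le S'\le2$. Let $h$ be the smooth $m$-periodic function given by $h(t)=-t+mS(t-m+1)$ on $[0,m]$. It satisfies
\[
h(t)=-t\ \text{ on }[0,m-1],\qquad h\le1,\qquad -1\le h'\le2m-1 .
\]
Write $\theta=(\tau,\alpha,v)$ with $\tau\in\mathbb R$, $\alpha\in\mathbb R^m$ and $v=(v_1,\dots,v_m)\in(\mathbb R^n)^m$. We regard $(\alpha_i,v_i)$ as a memory cell that holds an amplitude and an address. With $C_0=8(m+1)\sqrt{mn}$, define
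\begin{gather*}
\Gamma=\sqrt{1+\|\alpha\|^2+\|v\|^2},\qquad\varrho=\Gamma+\log(1+e^\tau),\qquad t_i=\log\varrho-i,\\
x_i=C_0v_i/\varrho,\qquad\chi_i=e^{h(t_i)/2},\qquad w_i=e^{h(t_i+1)} .
\end{gather*}
Modulo $m$, each interval $[j,j+1)$ with integer $j$ contains exactly one $t_i$. For $k\in\cA^n$, let $\psi_k(x)=\prod_{j=1}^nS(k_jx_j)$ and
\[
y_k(\theta)=\sum_{i=1}^m\chi_i\alpha_i\psi_k(x_i),\qquad b_k(\theta)=\tau-m-8\varrho\sum_{i=1}^mw_i\|x_i-2k\|^2 .
\]
Set $q_k=y_k$ for strings of length $n$, and $q_u=\gamma\log\big(\frac12\sum_ae^{q_{ua}}\big)$ for shorter strings. The policy is
\[
\pi_\theta(a|u)\propto e^{q_{ua}},\qquad\pi_\theta(+1|o_k)=\sigma(b_k),
\]
and it is uniform at the sink. It does not depend on $z$.

Each $y_k$, and each $b_k-\tau+m$, has the form $\varrho F(\log\varrho,\alpha/\varrho,v/\varrho)$. Here $F$ and its first two derivatives are bounded by $\mathrm{poly}(m,n)$ whenever $\|(\alpha,v)\|\le\varrho$, which always holds. Also, $\varrho\ge1$, and $\varrho$ has bounded gradient and Hessian. By the chain rule, the gradients and Hessians of $y_k$ and $b_k$ are bounded by $\mathrm{poly}(m,n)$, uniformly in $\theta$ and $k$. Each log-sum-exp step preserves the gradient bound and adds at most its square to the Hessian bound. So $G$ and $B$ are polynomial. At $\theta=0$, the policy is uniform at all strings and $|b_k|=\mathcal O(mn)$, so $L=\mathcal O(mn)$. This proves (a).

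\subsection{Compatibility and Part (b)}

Fix $z$ and $\theta$, and write $\partial_\omega$ for the derivative in direction $\omega$. It suffices to find $\omega$ with $\|\omega\|\le30m$ and
\begin{equation}\label{eq:need}
\partial_\omega b_z=1,\qquad\big|\partial_\omega y_k-\gamma\sigma(b_z)\one\{k=z\}\big|\le\eta/2\quad\text{for all }k .
\end{equation}
To see this, note that $o_z$ is the only reachable gate and that its action values are $1$ and $0$. The first condition therefore makes \eqref{eq:compat} exact there, and \eqref{eq:compat} is trivially exact at the sink. The second condition says that $|\partial_\omega q_{ua}-Q^{\pi_\theta}_r(u,a)|\le\eta/2$ when $|u|=n-1$. The recursion $\partial_\omega q_u=\gamma\sum_a\pi_\theta(a|u)\partial_\omega q_{ua}$ is the Bellman recursion of $\pi_\theta$, so this bound extends to all $u$. Subtracting averages over $\pi_\theta(\cdot|u)$ gives \eqref{eq:compat}.

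\textbf{A direction that opens the gate.} Let $\nu_i=(1+h'(t_i+1))/2\in[0,m]$. We have $\nu_i\ne0$ only if $t_i\in(m-2,m-1)$ modulo $m$. This happens for at most one cell, and that cell has $\chi_i\le e^{1-m/2}$. Define the direction $X=(\dot\tau,\dot\alpha,\dot v)$ by
\begin{gather*}
\dot\alpha_i=-\frac{h'(t_i)}{2\varrho}\alpha_i,\qquad\dot v_{ij}=-\frac{\nu_i}\varrho v_{ij}+e_{ij},\qquad e_{ij}=\frac{x_{ij}\one\{|x_{ij}|\le2\}+2\nu_iz_j}{C_0},\\
\dot\tau=\frac{1-\dot\Gamma}{\sigma(\tau)},\qquad\text{where }\dot\Gamma=\frac{\alpha^\top\dot\alpha+v^\top\dot v}{\Gamma}.
\end{gather*}
Dots denote derivatives along $X$. By construction, $\dot\varrho=1$. The choice of $C_0$ gives $\|(e_{ij})\|\le1/4$. Since $h'\ge-1$ and $\nu_i\ge0$, we get $\dot\Gamma\le1/2+1/4$. Consequently,
\[
\dot\tau\ge1/4,\qquad\|(\dot\alpha,\dot v)\|\le m+1 .
\]
Differentiating $x_i=C_0v_i/\varrho$ gives
\begin{equation}\label{eq:xdot}
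\varrho\dot x_{ij}=-\nu_i(x_{ij}-2z_j)-x_{ij}\one\{|x_{ij}|>2\}.
\end{equation}
When $|x_{ij}|>2$, we have $x_{ij}(x_{ij}-2z_j)\ge0$. Thus $\varrho\,\partial_X\|x_i-2z\|^2\le-2\nu_i\|x_i-2z\|^2$. On the other hand, $\partial_X(\varrho w_i)=2\nu_iw_i$. It follows that $\partial_X(\varrho w_i\|x_i-2z\|^2)\le0$, and so
\[
\partial_Xb_z\ge\dot\tau\ge1/4 .
\]

Next, $\partial_X(\chi_i\alpha_i)=0$ for every $i$. The $j$th partial derivative of $\psi_k$ at $x_i$ has magnitude at most $2$, and it vanishes unless $|x_{ij}|<1$. In that case \eqref{eq:xdot} gives $|\varrho\dot x_{ij}|\le3\nu_i$. Using $|\alpha_i|\le\varrho$, we obtain
\[
|\partial_Xy_k|\le6n\sum_i\chi_i\nu_i\le6mn\,e^{1-m/2}.
\]
The normalized direction $X'=X/\partial_Xb_z$ therefore satisfies
\begin{equation}\label{eq:open}
\partial_{X'}b_z=1,\qquad\|X'\|\le4m+5,\qquad|\partial_{X'}y_k|\le66mn\,e^{-m/2}\quad\text{for all }k .
\end{equation}
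If $b_z<-m$, then $\sigma(b_z)\le e^{-m}$, and $\omega=X'$ satisfies \eqref{eq:need}.

\textbf{A direction that promotes the route.} Now suppose $b_z\ge-m$. Then
\[
0\le8\varrho\sum_iw_i\|x_i-2z\|^2\le\tau\le\varrho .
\]
Take the cell $i$ with $t_i\in[0,1)$ modulo $m$. It has $\chi_i\ge e^{-1/2}$ and $w_i\ge e^{-2}$, so $\|x_i-2z\|^2\le e^2/8<1$. Hence $z_jx_{ij}>1$ for all $j$, which means that $\psi_k(x_i)=\one\{k=z\}$.

Let $U$ be the direction with component $1/\chi_i$ on $\alpha_i$, component $-\alpha_i/(\Gamma\chi_i\sigma(\tau))$ on $\tau$, and zeros elsewhere. Then $\partial_U\varrho=0$. Since $\tau\ge0$, we have $\sigma(\tau)\ge1/2$, and so
\[
\partial_Uy_k=\one\{k=z\},\qquad|\partial_Ub_z|\le4,\qquad\|U\|\le4 .
\]
With $\mu=\gamma\sigma(b_z)\in[0,1]$, set $\omega=\mu U+(1-\mu\,\partial_Ub_z)X'$. By \eqref{eq:open},
\[
\partial_\omega b_z=1,\qquad\|\omega\|\le4+5(4m+5)\le30m,\qquad|\partial_\omega y_k-\mu\one\{k=z\}|\le330mn\,e^{-m/2}=\eta/2 .
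\]
This establishes \eqref{eq:need} and completes the proof. \qed

\end{document}
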